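\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\U}{\mathbf U}
\newcommand{\tU}{\tilde{\mathbf U}}
\newcommand{\I}{\mathbf I}
\newcommand{\bu}{\mathbf u}
\newcommand{\tu}{\tilde{\mathbf u}}
\newcommand{\w}{\mathbf w}
\newcommand{\z}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\hsig}{\hat\sigma}
\newcommand{\alg}{\textit{Pref-Rank}}
\newcommand{\Kron}{\textup{Kron-Lab}(G\boxtimes G)}

\title{Counting Wins Suffices to Rank a Graph Consistently}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
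\maketitle

\begin{abstract}
We revisit the problem of ranking the $n$ nodes of a graph $G$ from a random fraction $f$ of their pairwise preferences. The main theorem of Saha, Shivanna and Bhattacharyya states that, for some Kronecker product embedding of $G\boxtimes G$, their SVM based algorithm \alg\ has a ranking error bounded in terms of the Lov\'asz number $\vartheta(G)$. We give a one-page proof whose only external ingredient is Hoeffding's inequality. The identity matrix is an admissible embedding for every graph, and with it \alg\ sorts the nodes by their observed wins. A count of inversions and one union bound then give error $O(\sqrt{(1-f)/(nf)})$ with probability at least $1-e^{-n}$, in both \emph{Kendall's tau} and normalized \emph{Spearman's footrule}. This implies the original bound for every graph and every $f$, and lowers the \emph{sample complexity} from $O((n^2\chi(\bar G))^{2/3})$ to any $\omega(n)$. Separately, we show that the footrule normalization printed in the original paper has to be corrected for the theorem to be true.
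\end{abstract}

\section{Introduction}

\begin{table}[t]
\caption{Guarantees for \alg\ with a Kronecker product embedding, where $N=\binom n2$.}
\label{tab:summary}
\centering\small
\smallskip
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Reference} & \textbf{Order of the Error} & \textbf{Failure Prob.} & \textbf{Sample Complexity}\\
\hline
\citet{SSB} & $\Big(\frac{\vartheta(G)}{nf}\sqrt{\frac{1-f}{f}}\Big)^{1/2}+\sqrt{\frac{\ln n}{Nf}}$ & $1/N$ & $O((n^2\chi(\bar G))^{2/3})$\\
\hline
This paper & $\sqrt{\frac{1-f}{nf}}$ & $e^{-n}$ & any $\omega(n)$\\
\hline
\end{tabular}
\end{table}

Search engines, recommenders and sports leagues all have to order many items after comparing only some of the pairs. In \emph{graph ranking}, the learner is also given a graph $G$ that joins similar items. For this setting, \citet{SSB} introduced \alg, which embeds the node pairs, trains a support vector machine (SVM) on the observed preferences, and sorts the nodes by predicted wins. Their main result (Thm.~10, \emph{Rank-Consistency}) asserts that some Kronecker product embedding achieves the error in the first row of Table~\ref{tab:summary}. All their sample complexity bounds are derived from it.

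\smallskip
\noindent\textbf{Related Work.}
The only earlier argument for this theorem that we know of is the original one. It combines the transductive Rademacher bound of \citet{EP}, spectral estimates for Kronecker kernels, a relation between the SVM objective and $\vartheta$, the multiplicativity of $\vartheta$ under strong products, and a tuned regularization parameter. It also invokes $\vartheta(G)\vartheta(\bar G)=n$, which holds for vertex-transitive graphs \citep{Lovasz} but not in general: for a star the product is $2(n-1)$. Our proof uses none of these steps.

Ranking by wins is a classical method, and its accuracy is not our discovery. The closest work is that of \citet{WJJ}, who show that simple counting rules attain any fixed expected Kendall error from $O(n)$ random comparisons. \citet{PMMWC} bound the Kendall error of the Borda count under a different sampling model, in expectation and, with an extra factor $\sqrt{\log n}$, with high probability. \citet{KSY} analyze ranking by wins in noisy complete tournaments.

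Two ideas in our proof are borrowed. Controlling inversions by the $\ell_1$ error of the win counts follows \citet{CFR} and \citet{DG}. Bounding an $\ell_1$ error by a union bound over subsets is the usual proof of the Bretagnolle--Huber--Carol inequality; see also \citet{WOSVW}. We prove the versions we need directly.

\smallskip
\noindent\textbf{Problem Setting.}
We keep the algorithm, the class of embeddings and the sampling model of \citet{SSB}. Their theorem asks for one good embedding in the class. Which member makes the guarantee easiest to verify?

\smallskip
\noindent\textbf{Our Contributions.}
We show that the identity embedding already suffices.
\begin{itemize}
\item \emph{Choice of embedding:} With the identity, the SVM has a closed form solution and \alg\ ranks by observed wins (Lem.~\ref{lem:id}, Sec.~\ref{sec:embedding}).
\item \emph{Consistency:} We obtain the Rank-Consistency theorem with a smaller error, a higher confidence and explicit constants. One embedding works for all graphs, rankings and regularization parameters (Thm.~\ref{thm:main}, Sec.~\ref{sec:consistency}).
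\item \emph{Sample complexity:} Any superlinear number of pairs gives consistency (Cor.~\ref{cor:sample}, Sec.~\ref{sec:sample}).
\end{itemize}
The entire proof of Thm.~\ref{thm:main} consists of App.~\ref{app:sort}, \ref{app:id} and \ref{app:main}.

\section{Preliminaries and Problem Statement}
\label{sec:prelim}

\textbf{Notations.}
Throughout, $G=([n],E)$ is a simple graph with $n\ge2$. We write $\cP_n=\{(i,j):1\le i<j\le n\}$, $N=|\cP_n|=\binom n2$ and $(a)_+=\max(a,0)$. The chromatic number of the complement of $G$ is $\chi(\bar G)$.

\smallskip
\noindent\textbf{Orthonormal Representations.}
Following \citet{Lovasz}, $\mathrm{Lab}(G)$ consists of the matrices $\U=[\bu_1,\dots,\bu_n]$ with unit columns in which distinct non-adjacent nodes receive orthogonal columns. The Lov\'asz number $\vartheta(G)$ is the minimum of $\max_i(\mathbf v^\top\bu_i)^{-2}$ over $\U\in\mathrm{Lab}(G)$ and unit vectors $\mathbf v$. In particular $\vartheta(G)\ge1$. The Kronecker product embeddings of the strong product $G\boxtimes G$ are
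\[
\Kron=\{\U\otimes\U:\U\in\mathrm{Lab}(G)\}.
\]
Such an embedding represents the pair $(i,j)$ by $\tu_{ij}=\bu_i\otimes\bu_j$.

\smallskip
\noindent\textbf{Hoeffding's Inequality} \citep[Thms.~1 and 4]{Hoeffding}.
Let $S$ be a uniformly random $m$-element subset of an $N$-element set, and let $W$ be a fixed subset. For every $x>0$,
\begin{equation}
\label{eq:hoeffding}
\Pr\Big(|S\cap W|-\tfrac mN|W|>\sqrt{mx}\Big)\le e^{-2x}.
\end{equation}
In this form the inequality also holds, trivially, for $m=0$.

\subsection{Problem Statement}

An unknown permutation $\sigma^*$ of $[n]$ ranks the nodes, smaller values being better. The label of $(i,j)\in\cP_n$ is $y_{ij}=+1$ if $\sigma^*(i)<\sigma^*(j)$, and $y_{ij}=-1$ otherwise.\footnote{This is the sign required by Step 3 of \alg\ and used in Sec.~6 of \citet{SSB}. Their Sec.~2.1 prints the opposite sign.}
For $f\in(0,1)$, the learner sees the labels on a uniformly random set $S\subseteq\cP_n$ of size $m=\lceil Nf\rceil$, and returns a permutation $\hsig$. A pair is \emph{inverted} if $\sigma^*$ and $\hsig$ order it differently. The Kendall's tau and Spearman's footrule losses are
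\[
d_k(\sigma^*,\hsig)=\frac{\#\{\text{inverted pairs}\}}{N},
\qquad
d_s(\sigma^*,\hsig)=\frac1N\sum_{i=1}^n|\sigma^*(i)-\hsig(i)|.
\]

\begin{rmk}
\label{rmk:norm}
\citet{SSB} print the factor $1/n$ in the definition of $d_s$. However, they state and use the inequality $d_k\le d_s\le2d_k$ of \citet{DG}, which requires $1/N$. The correction cannot be avoided: with $1/n$, the footrule half of their theorem is false, even for a graph family with $\vartheta(G_n)=o(n)$. We prove this in App.~\ref{app:norm}, on which nothing else depends.
\end{rmk}

\subsection{Learner's Objective: Statistical Consistency}

Consider a family of graphs $G_n$, each obtained from the previous one by adding a node, with true rankings $\sigma_n^*$. An algorithm is \emph{consistent} on the family if $d(\sigma_n^*,\hsig_n)\to0$ in probability for $d\in\{d_k,d_s\}$. Our bounds hold for each $n$ separately, so we usually omit the subscript.

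\section{\alg: The Preference Ranking Algorithm}
\label{sec:alg}

The algorithm of \citet{SSB} has a parameter $C>0$ and three steps.

\smallskip
\noindent\textbf{Step 1. Embed.} Fix an embedding $\tU$, which assigns a vector $\tu_{ij}$ to each pair.

\smallskip
\noindent\textbf{Step 2. Score the pairs.} Give each $(i,j)\in\cP_n$ the score $s_{ij}=\w^{*\top}\tu_{ij}$, where $\w^*$ is the unique minimizer of
\begin{equation}
\label{eq:svm}
\frac12\|\w\|_2^2+C\sum_{(i,j)\in S}\big(1-y_{ij}\w^\top\tu_{ij}\big)_+ .
\end{equation}

\noindent\textbf{Step 3. Sort the nodes.} Compute the win counts
\[
c(i)=\#\{j>i:s_{ij}>0\}+\#\{j<i:s_{ji}<0\},
\]
and return any permutation $\hsig$ such that $c(i)>c(j)$ implies $\hsig(i)<\hsig(j)$.

\subsection{Ranking Error of \alg}
\label{sec:err}

Node $i$ is preferred to exactly $n-\sigma^*(i)$ other nodes. Both losses are small whenever a multiple of the win counts approximates these numbers on average.

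\begin{restatable}[\textbf{Ranking Error from Win Counts}]{lem}{LemSort}
\label{lem:sort}
Let $\lambda>0$ and $z_i=\lambda c(i)-(n-\sigma^*(i))$. Every output $\hsig$ of Step 3 satisfies
\[
d_k(\sigma^*,\hsig)\le\frac{2\|\z\|_1}{N}
\qquad\text{and}\qquad
d_s(\sigma^*,\hsig)\le2\,d_k(\sigma^*,\hsig).
\]
\end{restatable}

We therefore look for an embedding whose win counts are easy to describe.

\section{Choice of Embedding}
\label{sec:embedding}

An orthonormal representation must be orthogonal on the non-edges, and it is free to be orthogonal on the edges too. This gives an embedding that is common to all graphs. Let $W_i\subseteq\cP_n$ be the set of pairs whose preferred node is $i$. These sets partition $\cP_n$, and $|W_i|=n-\sigma^*(i)$.

\begin{restatable}[\textbf{Identity Embedding}]{lem}{LemId}
\label{lem:id}
For every graph $G$, the embedding $\tU=\I_n\otimes\I_n$ belongs to $\Kron$. With this embedding and any $C>0$, the win counts of \alg\ are $c(i)=|S\cap W_i|$.
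\end{restatable}

\begin{rmk}
An unobserved pair gets score zero here, so Step 3 awards it to neither node. Such scores are part of the original algorithm: under every Kronecker product embedding, an unobserved pair of isolated nodes gets score zero. The Rank-Consistency theorem concerns the final ranking $\hsig$, and our losses count its mistakes on all $N$ pairs, observed or not.
\end{rmk}

\section{Consistency with Kron-Lab($G\boxtimes G$)}
\label{sec:consistency}

We can now state the main result. Its last assertion is Thm.~10 of \citet{SSB}.

\begin{restatable}[\textbf{Rank-Consistency}]{thm}{ThmMain}
\label{thm:main}
Let $G$ be any graph on $n\ge2$ nodes, $\sigma^*$ any ranking, $f\in(0,1)$ and $C>0$. Run \alg\ with $\tU=\I_n\otimes\I_n\in\Kron$. With probability at least $1-e^{-n}$, however ties are broken,
\[
\tfrac12\,d_s(\sigma^*,\hsig)\le d_k(\sigma^*,\hsig)\le4\sqrt{\frac{2n(1-f)}{m}}\le12\sqrt{\frac{1-f}{nf}}.
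\]
In particular, with probability at least $1-1/N$, both $d=d_k$ and $d=d_s$ satisfy
\[
d(\sigma^*,\hsig)=O\Bigg(\bigg(\frac{\vartheta(G)}{nf}\sqrt{\frac{1-f}{f}}\bigg)^{1/2}+\sqrt{\frac{\ln n}{Nf}}\Bigg),
\]
with an absolute implied constant.
\end{restatable}

\begin{rmk}
Bounding each win count separately and taking a union bound over the nodes would lose a factor $\sqrt{\ln n}$, which is too much when $\vartheta(G)$ is bounded. The proof instead takes a union bound over all \emph{sets} of nodes. This avoids the logarithm and gives the exponentially small failure probability.
\end{rmk}

\subsection{Sample Complexity for Ranking Consistency}
\label{sec:sample}

Since the constants in Thm.~\ref{thm:main} are absolute, $f$ may vary with $n$.

\begin{restatable}[\textbf{Sample Complexity}]{cor}{CorSample}
\label{cor:sample}
On every graph family, \alg\ with the identity embedding is consistent whenever $m/n\to\infty$. In particular, it is consistent if $m=\Omega((n^2\vartheta(G_n))^{2/3})$ or $m=\Omega((n^2\chi(\bar G_n))^{2/3})$.
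\end{restatable}

This contains Lem.~11, Thm.~12 and Cor.~13 of \citet{SSB}, since all the sample sizes there are of order at least $n^{4/3}$.

\section{Conclusion and Future Works}

The Rank-Consistency theorem for \alg\ follows from a one-variable minimization, a count of inversions and Hoeffding's inequality. The proof needs no relation between the graph and the ranking, so the theorem does not by itself show that the graph helps the learner. It would be interesting to find quantitative locality assumptions under which an embedding computed from $G$ makes \alg\ consistent with $o(n)$ preferences.

\appendix

\section{Appendix for Section \ref{sec:err}}

\subsection{Proof of Lemma \ref{lem:sort}}
\label{app:sort}

\LemSort*

\begin{proof}
Take an inverted pair $\{i,j\}$ with gap $g=\sigma^*(j)-\sigma^*(i)\ge1$. Since $\hsig$ places $j$ before $i$, we have $c(i)\le c(j)$, that is, $g\le z_j-z_i$. Hence $g\le2z_j$ or $g\le-2z_i$. Given the gap, each of $i$ and $j$ determines the other. So the first case occurs at most $2(z_j)_+$ times for each $j$, and the second at most $2(-z_i)_+$ times for each $i$. In total there are at most $2\|\z\|_1$ inverted pairs.

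For the footrule, write
\[
\hsig(i)-\sigma^*(i)=\sum_j\big(\one\{\hsig(j)<\hsig(i)\}-\one\{\sigma^*(j)<\sigma^*(i)\}\big).
\]
Thus $|\hsig(i)-\sigma^*(i)|$ is at most the number of inverted pairs containing $i$. Summing over $i$ gives $d_s\le2d_k$.
\end{proof}

\section{Appendix for Section \ref{sec:embedding}}

\subsection{Proof of Lemma \ref{lem:id}}
\label{app:id}

\LemId*

\begin{proof}
The columns of $\I_n$ are orthonormal, so $\I_n\in\mathrm{Lab}(G)$. The vectors $\tu_{ij}$ are distinct standard basis vectors, so \eqref{eq:svm} separates over the coordinates of $\w$. A coordinate outside $S$ minimizes $\frac12w^2$ and equals $0$. A coordinate $(i,j)\in S$ minimizes $\frac12w^2+C(1-y_{ij}w)_+$ and equals $\min(1,C)\,y_{ij}$. Step 3 therefore awards each observed pair to its preferred node, and awards nothing else.
\end{proof}

\section{Appendix for Section \ref{sec:consistency}}

\subsection{Proof of Theorem \ref{thm:main}}
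\label{app:main}

\ThmMain*

\begin{proof}
For $A\subseteq[n]$, let
\[
W_A=\bigcup_{i\in A}W_i,\qquad \Delta_A=|S\cap W_A|-\frac mN|W_A|.
\]
Take $\lambda=N/m$ in Lem.~\ref{lem:sort}. By Lem.~\ref{lem:id}, $\sum_{i\in A}z_i=\frac Nm\Delta_A$. Since $\Delta_{[n]}=0$, the entries of $\z$ sum to zero, and so its positive entries sum to $\frac12\|\z\|_1$. Lem.~\ref{lem:sort} now gives
\begin{equation}
\label{eq:disc}
\tfrac12\,d_s\le d_k\le\frac4m\max_{A\subseteq[n]}\Delta_A .
\end{equation}

Let $r=\min(m,N-m)$. The complements of $S$ and $W_A$ in $\cP_n$ meet in $N-m-|W_A|+|S\cap W_A|$ pairs, a number that also exceeds its mean by $\Delta_A$. Applying \eqref{eq:hoeffding} either to $S$ and $W_A$ or to their complements, we get
\[
\Pr\big(\Delta_A>\sqrt{rn}\big)\le e^{-2n}.
\]
Hence $\max_A\Delta_A\le\sqrt{rn}$, except with probability at most $2^ne^{-2n}\le e^{-n}$. We have $r\le2m(N-m)/N\le2m(1-f)$ and $m\ge Nf\ge n^2f/4$. Therefore \eqref{eq:disc} yields
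\[
d_k\le\frac{4\sqrt{rn}}m\le4\sqrt{\frac{2n(1-f)}m}\le12\sqrt{\frac{1-f}{nf}}.
\]
The last assertion follows because $e^n\ge N$, $\vartheta(G)\ge1$ and $1-f\le\sqrt{(1-f)/f}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sample}}

\CorSample*

\begin{proof}
By Thm.~\ref{thm:main}, both losses are at most $8\sqrt{2n/m}$ with probability at least $1-e^{-n}$. The two particular sample sizes are $\Omega(n^{4/3})$, since $\vartheta(G_n)\ge1$ and $\chi(\bar G_n)\ge1$.
\end{proof}

\section{Discussion of the Footrule Normalization}
\label{app:norm}

This section justifies Remark~\ref{rmk:norm}. It is not part of the proof of Thm.~\ref{thm:main}.

\begin{prop}
\label{prop:lower}
Let $f=1/2$ and $\sigma^*(i)=i$, and suppose that an interval $J\subseteq[n]$ consists of $q$ isolated nodes of $G$. For every fixed $\tU\in\Kron$, every fixed $C>0$ and every tie-breaking rule, the expected number of pairs inverted by \alg\ is $\Omega(q^{3/2})$ as $q\to\infty$, with an absolute constant.
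\end{prop}

\begin{proof}
The vector of a pair inside $J$ is orthogonal to the vectors of all other pairs. It therefore splits off from \eqref{eq:svm}, as in Lem.~\ref{lem:id}. So for $i\in J$,
\[
c(i)=\#\{l\in J:(i,l)\in S\}+b(i),
\]
where $b(i)$ counts the predicted wins of $i$ over nodes outside $J$, and depends only on the sampled pairs that are not inside $J$.

Fix $i<j$ in the first half of $J$. Put $h=j-i$, $L=\{l\in J:l>j\}$ and $a=|L|\in[q/2,q]$. Let $X$ and $Y$ count the sampled pairs in $\{i\}\times L$ and $\{j\}\times L$, and put $Z=Y+b(j)-X-b(i)$. Then $c(j)-c(i)\ge Z-h$, so the pair $(i,j)$ is inverted whenever $Z>h$.

Exchange $i$ and $j$ in every pair whose other node lies in $L$ or outside $J$. This preserves the law of $S$ and swaps $X$ with $Y$. As $J$ is an interval of isolated nodes, it also preserves the labels and inner products of the pairs not inside $J$, so it swaps $b(i)$ with $b(j)$. Thus $Z$ is symmetric, and
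\[
\Pr(Z>h)=\tfrac12-\tfrac12\Pr(|Z|\le h).
\]

The hypergeometric variable $T=X+Y$ has mean in $[a,a+1]$ and variance at most $a/2$. By Chebyshev's inequality, $T\in[a/2,3a/2]$ except with probability $O(1/q)$. Condition on the sample outside $\{i,j\}\times L$, which fixes $b(i)$, $b(j)$ and $T$. For $T$ in the above range, the conditional probability that $X=x$ is
\[
\frac{\binom ax\binom a{T-x}}{\binom{2a}T}
=\frac{\binom Tx\binom{2a-T}{a-x}}{\binom{2a}a}=O(q^{-1/2}),
\]
because $\max_x\binom tx=\Theta(2^t/\sqrt t)$. At most $h+1$ values of $X$ give $|Z|\le h$. Hence $\Pr(|Z|\le h)=O((h+1)/\sqrt q)$.

It follows that for a small absolute constant $\gamma>0$ and all large $q$, each of the $\Omega(q^{3/2})$ pairs considered with $h\le\gamma\sqrt q$ is inverted with probability at least $1/4$.
\end{proof}

Now define a graph family by making node $v$ isolated if $16^t<v\le16^t+8^t$ for some integer $t\ge1$, and joining all other nodes to each other. The inequality $\vartheta(G)\le\chi(\bar G)$ of \citet{Lovasz} gives $\vartheta(G_n)=O(n^{3/4})$. Take $f=1/2$, $\sigma^*(i)=i$ and $n=2\cdot16^t$. By Prop.~\ref{prop:lower} with $q=8^t$, every Kronecker product embedding produces $\Omega(n^{9/8})$ inverted pairs in expectation.

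If the Rank-Consistency bound held for the footrule with the factor $1/n$, some such embedding would give $\sum_i|\sigma^*(i)-\hsig(i)|=O(n^{7/8})$ with probability at least $1-1/N$. The number of inverted pairs is at most this sum \citep{DG} and is always at most $N$. Its expectation would then be $O(n^{7/8})$, a contradiction.

The locality conditions of \citet{SSB} do not exclude this example. They bound the edge differences or the kernel norm of some score function that induces $\sigma^*$. For small $\varepsilon>0$, the function $i\mapsto\varepsilon(n-i)$ meets both bounds, with the kernel $\I_n$.

\end{document}
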